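# Do We Need Asynchronous Variance Reduction? The Exact Price of Synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Begunov and Tyurin (2026) showed that SGD which waits for the fastest $m$ of $n$ workers and discards late gradients is time-optimal up to a factor $\log n$. We ask whether this persists under mean-squared smoothness, where variance reduction is possible. It does not. For all worker speeds, we determine up to universal constants the optimal time of four nested classes of zero-respecting methods. With the best fixed $m$ and the best update rule, the worst-case loss is $\Theta((n\log n)^{1/3})$. Changing $m$ between rounds reduces the loss to $\Theta(\log n)$. No method that discards unfinished work at global barriers avoids this logarithm, even with unequal local batches and local steps. The reason is that variance reduction operates on many time scales. Barrier methods pay the sum of the costs of these scales, while an asynchronous method pays only the largest.

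## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $n$ workers sample stochastic gradients $\nabla f(x;\xi)$, $\xi\sim\mathcal D$. Starting from $x^0=0$, we seek an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$.

**Assumption 1.1.** The function $f$ is differentiable and $f(0)-\inf f\le\Delta$.

**Assumption 1.2.** For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 1.3** (Mean-squared smoothness). For all $x,y$, $\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$.

Assumption 1.3 holds if every sample loss is $L$-smooth, and it implies that $f$ is $L$-smooth. As in Arjevani et al. (2023), a *call* receives finitely many points, draws a fresh $\xi$, and returns $\nabla f(\cdot;\xi)$ at these points. We use the fixed computation model of Mishchenko et al. (2022).

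**Assumption 1.4.** Worker $i$ needs $\tau_i$ seconds per call, where $0<\tau_1\le\dots\le\tau_n$. All other operations are free.

Our method uses at most three points per call, while our lower bounds allow any number. Charging for each point would therefore change only the constants. Throughout,
$$\kappa:=\frac{L\Delta}{\varepsilon}\ge1,\qquad S:=\max\Big\{1,\frac{\sigma^2}{\varepsilon}\Big\},\qquad J:=\lceil\log_4S\rceil,\qquad v_m:=\sum_{i=1}^m\frac1{\tau_i}.$$

**Time complexities without variance reduction.** Three functions describe the time needed to collect $b$ answers:
$$C_m(b):=\tau_m\max\Big\{1,\frac bm\Big\},\qquad C_{\rm sync}(b):=\min_{m\in[n]}C_m(b),\qquad C(b):=\min_{m\in[n]}\max\Big\{\tau_m,\frac b{v_m}\Big\}.$$
The first two correspond to workers moving in lockstep. The third lets fast workers contribute more.

Suppose that Assumption 1.3 is weakened to $L$-smoothness of $f$. Then the optimal time is $\Theta(\kappa C(S))$. It is attained by Rennala SGD (Tyurin and Richtárik, 2023) and by Ringmaster ASGD (Maranjyan et al., 2025). Begunov and Tyurin (2026) proved that $m$-Synchronous SGD, the backup-worker scheme of Chen et al. (2016), needs $O(\kappa C_{\rm sync}(S))$ seconds for the best $m$, and that this is optimal up to $O(\log(n+1))$.

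Rennala SGD also discards all unfinished work at each update. In this setting, discarding late gradients thus costs only a constant, and lockstep costs at most a logarithm.

**Known methods with variance reduction.** Under Assumption 1.3, the sequential complexity drops from $\kappa S$ to $\kappa\sqrt S+S$ (Fang et al., 2018; Arjevani et al., 2023). The closest work to ours is Tovmasyan et al. (2026), who prove the time bounds
$$O\big(C(S)+(\kappa+\sqrt S)\,C(\sqrt S)\big)\qquad\text{and}\qquad\Omega\big(C(S)+\kappa\,C(S)/\sqrt S\big).\tag{1}$$
The upper bound is for their method Rennala MVR, and they leave the gap open. Tyurin et al. (2024) obtained similar bounds for finite sums, which match when $n$ is at most the square root of the number of summands. Neither lower bound distinguishes synchronous methods from asynchronous ones.

**Does the logarithm survive variance reduction?** The near-optimality of $m$-Synchronous SGD might reflect the synchronization pattern itself. It might also reflect the fact that SGD needs only one batch size. To decide, we keep the pattern and allow *any* update rule. Is one well-chosen $m$ still nearly optimal? Is it still harmless to discard late gradients?

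### 1.1 Contributions

Both answers are negative. Every entry of the following table is tight up to universal constants.

| Class | Optimal time | $\tau_i=\sqrt i$, $S=n$, $\kappa\ge\sqrt n$ | Worst-case loss |
|---|---|---|---|
| Asynchronous | $C(S)+\kappa\max_{j\le J}2^{-j}C(4^j)$ | $\kappa$ | $1$ |
| Barrier | $C(S)+\kappa\sum_{j\le J}2^{-j}C(4^j)$ | $\kappa\log n$ | $\log n$ |
| Synchronous, changing $m$ | $C_{\rm sync}(S)+\kappa\sum_{j\le J}2^{-j}C_{\rm sync}(4^j)$ | $\kappa\log n$ | $\log n$ |
| Synchronous, best fixed $m$ | $\min_m\tau_m\big(\kappa+\frac{\kappa\sqrt S+S}{m}\big)$ | $\kappa n^{1/4}$ | $(n\log n)^{1/3}$ |

♠ We prove lower bounds that depend on the synchronization pattern (Theorem 2.2). To our knowledge, they give the first separation between asynchronous methods and all barrier methods on a standard problem class with fixed computation times.

♣ We find the worst-case loss of each pattern (Theorem 4.1). For a fixed $m$, the logarithm of Begunov and Tyurin becomes $(n\log n)^{1/3}$.

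♦ A single method, run under different schedules, is optimal in all four classes (Section 3).

♥ As a by-product, we close the gap in (1) for calls with three or more points (Theorem 2.3).

The contrast between fixed and changing $m$ has a precedent in precedence-constrained scheduling. There, a fixed set of fastest machines gives an $O(\sqrt n)$ approximation (Jaffe, 1980), and speed classes give $O(\log n)$ (Chudak and Shmoys, 1999). Those results concern a given task graph, whereas here the algorithm chooses its own.

## 2 Barriers Turn a Maximum into a Sum

All methods may be randomized and may know $L,\Delta,\sigma,\varepsilon$ and $\{\tau_i\}$. As in the lower bounds of Begunov and Tyurin (2026) and Tovmasyan et al. (2026), they are *zero-respecting*. This means that a query point or the output can be nonzero only in coordinates that are nonzero in some answer available when the point is formed.

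**Definition 2.1** (Synchronization patterns).

- An *asynchronous* method is any such method.
- A *barrier* method works in rounds, as in the bulk-synchronous model of Valiant (1990). At the start of a round, it uses all earlier answers to choose a length $t$ and integers $b_i\ge0$ with $b_i\tau_i\le t$. Worker $i$ makes $b_i$ calls. Its points may depend on earlier rounds and on its own answers in this round. All answers are shared when the round ends.
- A *synchronous* method is a barrier method with all $b_i\in\{0,1\}$.
- An *$m$-synchronous* method is a synchronous method with $\sum_ib_i=m$ in every round.

Rennala SGD, Rennala MVR and Local SGD are barrier methods. A computation that is abandoned at a barrier counts as idle time.

Let $T_{\rm async}\le T_{\rm bar}\le T_{\rm sync}\le T_m$ denote the time complexities of these classes. Each is the infimum of the deadlines by which some method of the class outputs an $\varepsilon$-stationary point on every instance of Assumptions 1.1–1.3, in every dimension. Put $T_{\rm fixed}:=\min_mT_m$ and $C_{\rm bar}:=C$.

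**Theorem 2.2** (Time Complexity with Barriers). *For each $\bullet\in\{{\rm bar},{\rm sync}\}\cup[n]$,*
$$T_\bullet=\Theta\Big(C_\bullet(S)+\kappa\sum_{j=0}^J2^{-j}C_\bullet(4^j)\Big).$$

**Theorem 2.3** (Time Complexity without Barriers).
$$T_{\rm async}=\Theta\Big(C(S)+\kappa\max_{0\le j\le J}2^{-j}C(4^j)\Big).$$

For fixed $m$, the sum in Theorem 2.2 is $\Theta(\tau_m(1+\sqrt S/m))$. Hence
$$T_{\rm fixed}=\Theta\big(\kappa\,C_{\rm sync}(B)\big),\qquad B:=\sqrt S+S/\kappa.\tag{2}$$

**Proof sketch.** For each scale $j$, there is a hard function with about $\kappa2^{-j}$ coordinates that must be discovered in order. Each discovery takes about $4^j$ calls. This gives the maximum in Theorem 2.3.

To obtain a sum, we place such functions on orthogonal blocks, so that a method must finish most of them. Every call queries all blocks at once. However, a short round has too few calls to advance the coarse blocks, and a long round has too few exchanges to advance the fine blocks quickly. For a suitable set of scales, each round is therefore efficient on only a constant number of blocks. The full proofs are in Appendices C and D.

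## 3 One Method, Two Schedules

A batch of size $4^j$ takes long to arrive, so we allow it to be $2^j$ iterations late and compensate by extrapolation. For a vector-valued sequence $G$ on $\mathbb Z$, define the second differences
$$D_{j,q}G:=G(q2^j)-2G((q-1)2^j)+G((q-2)2^j).$$
For an iteration $k\ge0$, write $k/2^j=q_j+r_j$ with $q_j\in\mathbb Z$ and $r_j\in[0,1)$. The delayed linear extrapolation at level $j$ is
$$\Pi_jG(k):=(2+r_j)\,G((q_j-1)2^j)-(1+r_j)\,G((q_j-2)2^j).$$
Consecutive levels differ only by second differences:
$$\Pi_jG(k)-\Pi_{j+1}G(k)=\sum_{s=1}^3\beta_{j,s}(k)\,D_{j,q_j-s}G,\tag{3}$$
where
$$(\beta_{j,1},\beta_{j,2},\beta_{j,3})=\begin{cases}(2+r_j,\ 1+r_j/2,\ 0),&q_j\text{ even},\\(2+r_j,\ 3+r_j,\ (3+r_j)/2),&q_j\text{ odd}.\end{cases}$$

Let $Q:=J+3$, and set $x^k:=x^0$ for $k<0$. *Batch $(j,q)$* consists of $4^j$ fresh calls and returns one vector.

- For $j<Q$ and $q\ge1$, it returns the average $y_{j,q}$ of $\nabla f(x^{q2^j};\xi)-2\nabla f(x^{(q-1)2^j};\xi)+\nabla f(x^{(q-2)2^j};\xi)$. We set $y_{j,q}:=0$ for $q\le0$.
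- For $j=Q$ and $q\ge0$, it returns the average $u_q$ of $\nabla f(x^{q2^Q};\xi)$. We set $u_q:=u_0$ for $q<0$.

**Algorithm 1: Multilevel Extrapolated SGD**

1. Compute $u_0$.
2. For $k=0,\dots,K-1$:
   - If $k\ge1$, request batch $(j,k/2^j)$ for every $j\le Q$ such that $2^j$ divides $k$.
   - Form $g^k=(2+r_Q)u_{q_Q-1}-(1+r_Q)u_{q_Q-2}+\sum_{j<Q}\sum_{s=1}^3\beta_{j,s}(k)\,y_{j,q_j-s}$.
   - Set $x^{k+1}=x^k-\gamma g^k$.
3. Output one of $x^0,\dots,x^{K-1}$ uniformly at random.

For $q\ge1$, batch $(j,q)$ is requested at iteration $q2^j$ and first used at iteration $(q+1)2^j$.

**Theorem 3.1** (Iteration Complexity). *Under Assumptions 1.1–1.3, Algorithm 1 with $\gamma=1/(50L)$ and $K=\lceil200\kappa\rceil$ outputs an $\varepsilon$-stationary point.*

Executing the batches one after another gives the upper bound in Theorem 2.2. Overlapping them gives the upper bound in Theorem 2.3.

Nested reference points come from SNVRG (Zhou et al., 2020), and telescoping over levels is the idea behind multilevel Monte Carlo (Giles, 2008). Algorithm 1 adds delays and extrapolation. With first differences, every level could contribute the same variance. Second differences satisfy a square-function inequality (Lemma B.1), so the number of levels does not enter the bound.

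## 4 The Price of Synchrony

**Theorem 4.1** (Worst-Case Losses). *Let $n\ge2$. With suprema taken over all $\{\tau_i\}$, $\kappa\ge1$ and $S\ge1$,*
$$\sup\frac{T_{\rm bar}}{T_{\rm async}}=\Theta(\log n),\qquad\sup\frac{T_{\rm sync}}{T_{\rm async}}=\Theta(\log n),\qquad\sup\frac{T_{\rm fixed}}{T_{\rm async}}=\Theta\big((n\log n)^{1/3}\big).$$

The proof is in Appendix E. The loss from barriers appears with deterministic, known speeds and free communication. One might expect it to multiply the logarithm lost by lockstep, but the second formula shows that it does not.

**Example: power laws.** Let $\tau_i=i^\alpha$ with $0<\alpha<1$, and let $S=n$ and $\kappa\ge\sqrt n$. Without variance reduction, even Synchronous SGD with all workers is nearly optimal here (Begunov and Tyurin, 2026, Section 4).

We have $C_{\rm sync}(b)\ge b^\alpha$, with equality for integers $b\le n$. Since $m^{1-\alpha}\le v_m\le m^{1-\alpha}/(1-\alpha)$, we also have $(1-\alpha)C_{\rm sync}\le C\le C_{\rm sync}$. Both functions are therefore $\Theta(b^\alpha)$ on $[1,4n]$. With constants depending on $\alpha$, Theorem 2.3 and (2) give
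$$T_{\rm async}=\Theta\big(\kappa\,n^{\max\{0,\alpha-1/2\}}\big),\qquad T_{\rm fixed}=\Theta\big(\kappa\,n^{\alpha/2}\big).$$
The best fixed $m$ thus loses a polynomial factor $n^{\min\{\alpha,1-\alpha\}/2}$ for *every* $\alpha\in(0,1)$.

For $\alpha\ne1/2$, the sum in Theorem 2.2 is geometric, and changing $m$ removes the whole loss. For $\alpha=1/2$, all scales cost the same, and
$$T_{\rm async}=\Theta(\kappa),\qquad T_{\rm bar}=\Theta(\kappa\log n).\tag{4}$$

*Remark 4.2.* A separation remains if calls are limited to two points. In example (4), a two-point variant of Algorithm 1 needs $O(\kappa\sqrt{\log n})$ seconds (Appendix C), while the barrier lower bound is unchanged.

## 5 When Synchrony Still Suffices

The separations require more workers than the usual variance-reduced batch size $\sqrt S$.

**Proposition 5.1.** *If $n\le\sqrt S$, then $T_{\rm bar}=\Theta(T_{\rm async})$ and $T_{\rm fixed}=O(\log(n+1)\,T_{\rm async})$.*

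This is the counterpart of the large-scale regime of Tyurin et al. (2024). For a fixed cluster, $\sigma>0$ and $\varepsilon\to0$, the conclusion of Begunov and Tyurin is recovered.

## 6 Conclusion

A single number of active workers is nearly optimal when a single batch size is. Variance reduction on a large heterogeneous cluster needs many batch sizes. Alternating between them loses up to a logarithm, and removing this logarithm requires work that continues across the updates of other workers.

Our lower bounds are for zero-respecting methods, our schedules use the values $\{\tau_i\}$, and we do not model communication. We do not know whether two-point calls can attain the bound of Theorem 2.3.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* arXiv:1912.02365.
- Begunov, G., Tyurin, A. (2026). Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.
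- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen, J., Pan, X., Monga, R., Bengio, S., Jozefowicz, R. (2016). Revisiting distributed synchronous SGD. arXiv:1604.00981.
- Chudak, F., Shmoys, D. (1999). Approximation algorithms for precedence-constrained scheduling problems on parallel machines that run at different speeds. *J. Algorithms*.
- Dorronsoro, J. (1985). A characterization of potential spaces. *Proc. AMS*.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Jaffe, J. (1980). Efficient scheduling of tasks without full use of processor resources. *Theoret. Comput. Sci.*
- Li, Z., Bao, H., Zhang, X., Richtárik, P. (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
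- Maranjyan, A., Tyurin, A., Richtárik, P. (2025). Ringmaster ASGD: The first asynchronous SGD with optimal time complexity. *ICML*.
- Mishchenko, K., Bach, F., Even, M., Woodworth, B. (2022). Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.
- Tovmasyan, Z., Maranjyan, A., Richtárik, P. (2026). Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871.
- Tyurin, A., Gruntkowska, K., Richtárik, P. (2024). Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. arXiv:2405.15545.
- Tyurin, A., Richtárik, P. (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.
- Valiant, L. (1990). A bridging model for parallel computation. *Commun. ACM*.
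- Zhou, D., Xu, P., Gu, Q. (2020). Stochastic nested variance reduction for nonconvex optimization. *JMLR*.

## A Notations and Elementary Facts

We write $[n]=\{1,\dots,n\}$ and $H=\sum_{i=1}^n1/i$. The largest index of a nonzero coordinate of $x$ is $\operatorname{prog}(x)$, with $\operatorname{prog}(0)=0$. The symbol $\bullet$ stands for any class of Theorem 2.2.

**Lemma A.1.**

1. *$C_\bullet(b)$ is nondecreasing and $C_\bullet(b)/b$ is nonincreasing on $(0,\infty)$. Hence consecutive terms $2^{-j}C_\bullet(4^j)$ differ by a factor of at most $2$. Also, $C(1)=\tau_1$.*
2. *Class $\bullet$ can make $b$ calls at given points within $2C_\bullet(b)$ seconds.*
3. *If $N\ge1$ calls start and end in an interval of length $t$, then $C(N)\le t$. If they form a round of class $\bullet$, then $C_\bullet(N)\le t$.*
4. *$b/v_n\le C(b)\le2\max\{n,b\}/v_n$.*
5. *$C_{\rm sync}(b)\le C(Hb)\le H\,C(b)$.*

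*Proof.* Part 1 follows from the definitions.

For part 2, lockstep with $m$ workers takes $\tau_m\lceil b/m\rceil\le2C_m(b)$ seconds. If $m$ attains $C(b)$, a round of length $2C(b)$ has room for $\sum_{i\le m}\lfloor2C(b)/\tau_i\rfloor\ge C(b)v_m\ge b$ calls.

For part 3, take the largest $m$ with $\tau_m\le t$. Then $N\le tv_m$, so $C(N)\le t$. A synchronous round uses $N$ distinct workers, so $t\ge\tau_N=C_N(N)$.

In part 4, the lower bound is clear. For the upper bound, take the largest $m$ with $\tau_m\le2n/v_n$. The other workers contribute at most $v_n/2$ to $v_n$, so $v_m\ge v_n/2$.

Part 5 is the harmonic-sum argument of Begunov and Tyurin. For each $m$, we have $v_m\le H\max_{i\le m}i/\tau_i$. The maximizer $i$ satisfies $C_i(b)\le\max\{\tau_m,Hb/v_m\}$. ∎

## B Proof of Theorem 3.1

We first verify (3). Write $G_q=G(q2^j)$, and abbreviate $q=q_j$ and $r=r_j$.

If $q$ is even, then $q_{j+1}=q/2$ and $r_{j+1}=r/2$. Both sides of (3) equal
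$$(1+\tfrac r2)(2G_{q-1}-3G_{q-2}+G_{q-4}).$$
If $q$ is odd, then $q_{j+1}=(q-1)/2$ and $r_{j+1}=(1+r)/2$. Both sides equal
$$(2+r)G_{q-1}-(1+r)G_{q-2}-\tfrac{5+r}2G_{q-3}+\tfrac{3+r}2G_{q-5}.$$

The next lemma is a discrete form of a classical square-function estimate (cf. Dorronsoro, 1985).

**Lemma B.1.** *Let $G$ be a sequence in a Hilbert space with finitely many nonzero increments. Then*
$$W:=\sum_{j\ge0}2^{-j}\sum_{q\in\mathbb Z}\|D_{j,q}G\|^2\le32\sum_{k\in\mathbb Z}\|G(k)-G(k-1)\|^2.$$

*Proof.* Let $\delta_{j,q}=G(q2^j)-G((q-1)2^j)$ and $U_j=2^{-j}\sum_q\|\delta_{j,q}\|^2$. Level $j$ contributes at most $4U_j\le4\cdot2^{-j}(\sum_k\|\delta_{0,k}\|)^2$ to $W$, so $W$ is finite. Split $W=W_{\rm even}+W_{\rm odd}$ according to the parity of $q$.

We have $\delta_{j+1,q}=\delta_{j,2q}+\delta_{j,2q-1}$ and $D_{j,2q}G=\delta_{j,2q}-\delta_{j,2q-1}$. The parallelogram law gives
$$2^{-j}\sum_q\|D_{j,2q}G\|^2=2(U_j-U_{j+1}).$$
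Hence $U_j\le U_0$ for all $j$, and $W_{\rm even}\le2U_0$.

Next, $2D_{j,2q-1}G=D_{j+1,q}G-D_{j,2q}G-D_{j,2q-2}G$. Using $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we get
$$\|D_{j,2q-1}G\|^2\le\tfrac38\|D_{j+1,q}G\|^2+\tfrac32\big(\|D_{j,2q}G\|^2+\|D_{j,2q-2}G\|^2\big).$$
Multiplying by $2^{-j}$ and summing gives $W_{\rm odd}\le\frac34W+3W_{\rm even}$. Thus $W\le16W_{\rm even}\le32U_0$. ∎

*Proof of Theorem 3.1.* Extend the iterates by $x^k=x^K$ for $k>K$. Put
$$\bar G(k)=\nabla f(x^k),\qquad G(k)=\nabla f(x^k;\cdot)\in\mathcal H:=L^2(\mathcal D;\mathbb R^d),\qquad M=\sum_{k<K}\|x^{k+1}-x^k\|^2.$$
Assumption 1.3 gives $\sum_k\|G(k)-G(k-1)\|_{\mathcal H}^2\le L^2M$ on every trajectory.

Order the batches by $q2^j$, breaking ties arbitrarily. The points of each batch are determined by earlier batches. The errors $e_{j,q}=y_{j,q}-D_{j,q}\bar G$ and $e_{Q,q}=u_q-\bar G(q2^Q)$ of distinct batches are therefore martingale differences. They are square-integrable by Assumption 1.2, and hence orthogonal. Moreover,
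$$\mathbb E\|e_{Q,q}\|^2\le4^{-Q}\sigma^2\le\frac{\varepsilon}{64},\qquad\mathbb E\|e_{j,q}\|^2\le4^{-j}\,\mathbb E\|D_{j,q}G\|_{\mathcal H}^2\quad(j<Q).$$

Summing (3) over $j<Q$ shows that $g^k-\Pi_0\bar G(k)$ is the formula for $g^k$ with each batch replaced by its error. The two top-level coefficients either multiply the same error and add up to $1$, or multiply different errors and have squares adding up to at most $13$. Therefore
$$\mathbb E\|g^k-\Pi_0\bar G(k)\|^2\le\frac{13\varepsilon}{64}+\sum_{j<Q}\sum_{s=1}^3\beta_{j,s}(k)^2\,\mathbb E\|e_{j,q_j-s}\|^2.$$
For each $s$, a given $e_{j,q}$ appears for at most $2^j$ values of $k$. The three coefficients are at most $3$, $4$ and $2$, whose squares add up to $29$. Lemma B.1 now yields
$$\sum_{k<K}\mathbb E\|g^k-\Pi_0\bar G(k)\|^2\le\frac{13K\varepsilon}{64}+29\cdot32\,L^2\,\mathbb EM.$$
Also, $\bar G(k)-\Pi_0\bar G(k)=D_{0,k}\bar G$, and $\sum_k\|D_{0,k}\bar G\|^2\le4L^2M$. Thus
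$$\sum_{k<K}\mathbb E\|g^k-\nabla f(x^k)\|^2\le\frac{K\varepsilon}2+1864\,L^2\,\mathbb EM.\tag{5}$$

For an $L$-smooth $f$ and $x^{k+1}=x^k-\gamma g^k$, we have the descent inequality (Li et al., 2021)
$$f(x^{k+1})\le f(x^k)-\frac\gamma2\|\nabla f(x^k)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^{k+1}-x^k\|^2+\frac\gamma2\|g^k-\nabla f(x^k)\|^2.$$
The iterates are square-integrable by induction, so we may sum, take expectations and apply (5). The coefficient of $\mathbb EM$ is $(-24.5+18.64)L<0$. Hence
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\frac{100L\Delta}K+\frac\varepsilon2\le\varepsilon.\qquad∎$$

## C Proof of the Upper Bounds in Theorems 2.2 and 2.3

The iterates of Algorithm 1 are linear combinations of answers, so the method is zero-respecting. By Lemma A.1(1), replacing $J$ by $Q=J+3$ changes the bounds only by constants.

**With barriers.** Complete each batch as soon as it is requested. By Lemma A.1(2), this takes at most
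$$2C_\bullet(4^Q)+2K\sum_{j\le Q}2^{-j}C_\bullet(4^j)$$
seconds.

**Without barriers.** Compute $u_0$ within $2C(4^Q)$ seconds and reset the clock. Let $h=4\max_{j\le Q}2^{-j}C(4^j)$. Divide the time of worker $i$ into consecutive *slots* of length $\tau_i$. For $q\ge1$, give batch $(j,q)$ the window $[q2^jh,(q+1)2^jh)$.

If $m$ attains $C(4^j)$, the number of whole slots inside this window is at least
$$\sum_{i\le m}\Big(\frac{4C(4^j)}{\tau_i}-2\Big)\ge2C(4^j)\,v_m\ge2\cdot4^j.$$
Process the batches in order of increasing $j$, assigning to each $4^j$ unused slots inside its window. A window of a lower level is either contained in the current window or disjoint from it. The contained windows have used at most $\sum_{l<j}2^{j-l}4^l<4^j$ slots. Enough slots therefore remain.

The server forms $g^k$ and $x^{k+1}$ at time $kh$. The points of every batch are then known before its window opens. Apart from $u_0$, the batches used in $g^k$ satisfy $(q+1)2^j\le k$, so they are complete by time $kh$. The total time is at most $2C(4^Q)+Kh$. ∎

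**Proof of Remark 4.2.** Estimate the two first differences in $D_{j,q}G=\delta_{j,q}-\delta_{j,q-1}$ with independent samples. This uses two-point calls and at most doubles the length of each slot.

In the proof of Theorem 3.1, the bound $32U_0$ is replaced by $2\sum_{j<Q}U_j\le2QU_0$. Hence (5) holds with $1864\,Q$ in place of $1864$. The proof then goes through with $\gamma=1/(50L\sqrt Q)$ and $K=\lceil200\kappa\sqrt Q\rceil$. In example (4), $Q=O(\log n)$. ∎

## D Proof of the Lower Bounds in Theorems 2.2 and 2.3

For asynchronous methods, read $C_\bullet$ as $C$. Put $c_j=C_\bullet(4^j)$ and $a_j=2^{-j}c_j$. A sample is not observed before its call ends, so we regard it as drawn at that moment.

### D.1 The additive term

On $\mathbb R$, take
$$f(x)=\frac L2x^2-\sqrt{2\varepsilon}\,x,\qquad\nabla f(x;z)=Lx-\sqrt{2\varepsilon}\,\frac zp,$$
where $z\sim{\rm Bernoulli}(p)$ and $1/p=1+\sigma^2/(2\varepsilon)\ge S/2$. Assumptions 1.1–1.3 hold because $\kappa\ge1$. A zero-respecting method stays at $0$ until it observes $z=1$.

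Let $b=S/4$, and consider a deadline $t<C_\bullet(b)$. We claim that fewer than $b$ calls are completed. For asynchronous methods, this is Lemma A.1(3). For the other classes, a round of length $t'$ with $N\ge1$ calls has $C_\bullet(N)\le t'<C_\bullet(b)$. Thus $N<b$, and
$$\frac Nb\le\frac{C_\bullet(N)}{C_\bullet(b)}\le\frac{t'}{C_\bullet(b)}.$$
Summing over the rounds proves the claim.

The probability of observing $z=1$ is therefore below $pb\le1/2$, so $\mathbb E|f'(\bar x)|^2>\varepsilon$. We conclude that
$$T_\bullet\ge C_\bullet(S/4)\ge C_\bullet(S)/4.\tag{6}$$

### D.2 A direct sum of chains

We use the following published construction, which builds on Carmon et al. (2020).

**Lemma D.1** (Arjevani et al., 2023, Lemmas 2 and 4). *There is a universal constant $\ell$ with the following property. For all $d\ge1$ and $p\in(0,1]$, there are $F_d:\mathbb R^d\to\mathbb R$ and an unbiased estimator $g(x,z)$ of $\nabla F_d(x)$, with $z\sim{\rm Bernoulli}(p)$, such that for all $x,y$:*

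1. *$F_d(0)-\inf F_d\le12d$, and $\|\nabla F_d(x)\|>1$ if $\operatorname{prog}(x)<d$;*
2. *$\operatorname{prog}(g(x,z))\le\operatorname{prog}(x)+z$;*
3. *$\mathbb E\|g(x,z)-\nabla F_d(x)\|^2\le23^2(1-p)/p$;*
4. *$\mathbb E\|g(x,z)-g(y,z)\|^2\le\ell^2\|x-y\|^2/p$.*

Let $\kappa'=\kappa/(48\ell)$, and define the set of admissible scales
$$I=\big\{0\le j\le J:\ 2^j\le\kappa',\ \ 4^j-1\le\sigma^2/(2116\,\varepsilon)\big\}.$$
This is an initial segment of $\{0,\dots,J\}$, possibly empty.

The scales outside $I$ can be ignored. Those with $2^j>\kappa'$ contribute at most $8\kappa C_\bullet(S)/\kappa'=O(C_\bullet(S))$ to $\kappa\sum_ja_j$. Any other $j\notin I$ has $4^j>S/2116>4^{J-7}$. If such a $j$ exists, then $I\ne\emptyset$ and all such $j$ are among the seven integers following $\max I$. They contribute $O(\kappa a_{\max I})$.

In view of (6), we may assume that $I\neq\emptyset$. It remains to prove the bound $\Omega(\kappa\max_{j\in I}a_j)$ for asynchronous methods, and $\Omega(\kappa\sum_{j\in I}a_j)$ for the other classes.

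Given $\Gamma\subseteq I$ and positive weights $(w_j)_{j\in\Gamma}$ adding up to $1$, set
$$\alpha_j=2\sqrt{\varepsilon w_j},\qquad\lambda_j=\ell2^j\alpha_j/L,\qquad d_j=\lfloor\kappa'2^{-j}\rfloor\ge\kappa'2^{-j-1}.$$
For $x=(x_j)_{j\in\Gamma}$ with $x_j\in\mathbb R^{d_j}$, define
$$f(x)=\sum_{j\in\Gamma}\alpha_j\lambda_jF_{d_j}(x_j/\lambda_j).$$
Block $j$ of the stochastic gradient is $\alpha_jg(x_j/\lambda_j,z_j)$, where the $z_j\sim{\rm Bernoulli}(4^{-j})$ are independent.

This instance satisfies Assumptions 1.1–1.3:

- The initial gap is at most $\sum_j12d_j\ell2^j\alpha_j^2/L\le48\ell\kappa'\varepsilon/L=\Delta$.
- The variance is at most $\sum_j2116\,\varepsilon w_j(4^j-1)\le\sigma^2$.
- Each block, and hence the direct sum, has mean-squared smoothness constant $\alpha_j\ell2^j/\lambda_j=L$.

Let $P_j$ be the largest value of $\operatorname{prog}$ in block $j$ among the answers received by the deadline. If $P_j<d_j$, block $j$ contributes at least $4\varepsilon w_j$ to $\|\nabla f(\bar x)\|^2$. An $\varepsilon$-stationary output therefore requires
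$$\sum_{j\in\Gamma}w_j\,\mathbb P(P_j=d_j)\ge3/4.\tag{7}$$

### D.3 Asynchronous methods

Take $\Gamma=\{j\}$. The argument follows Tyurin and Richtárik (2023). Let $s_r$ be the first time an answer with $\operatorname{prog}\ge r$ arrives, with $s_0=0$. The first answer with $\operatorname{prog}\ge r+1$ must come from a call that started no earlier than $s_r$ and has $z_j=1$.

Put $b=4^j/2$. By Lemma A.1(3), fewer than $b$ calls start and end in $[s_r,s_r+C(b))$. Conditionally on the past, $s_{r+1}\ge s_r+C(b)$ therefore holds with probability at least $1-4^{-j}b=1/2$.

The number of such $r<d_j$ stochastically dominates a ${\rm Bin}(d_j,1/2)$ variable. Hence $s_{d_j}\ge d_jC(b)/2$ with probability at least $1/2$. By (7),
$$T_{\rm async}\ge d_jC(b)/2\ge\kappa'a_j/8.$$
Since $j\in I$ was arbitrary, Theorem 2.3 follows. ∎

### D.4 Methods with barriers

We keep only the scales that no other scale dominates:
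$$\Gamma=\{j\in I:\ a_l\le2^{|l-j|/2}a_j\text{ for all }l\in I\}.$$

**Lemma D.2.** *We have $\sum_{l\in I}a_l\le6\sum_{j\in\Gamma}a_j$. Moreover, for $j\le k$ in $\Gamma$,*
$$c_j\le2^{-(k-j)/2}c_k,\qquad4^{-k}c_k\le2^{-(k-j)/2}\,4^{-j}c_j.\tag{8}$$

*Proof.* Given $l\in I$, let $j\in I$ maximize $2^{-|l-j|/2}a_j$. Then $a_l\le2^{-|l-j|/2}a_j$. For every $k\in I$, we also have
$$a_k\le2^{(|l-k|-|l-j|)/2}a_j\le2^{|k-j|/2}a_j,$$
so $j\in\Gamma$. The first claim now follows from $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$. The inequalities (8) restate $a_j\le2^{(k-j)/2}a_k$ and $a_k\le2^{(k-j)/2}a_j$. ∎

Fix a round and condition on the past. Let $X_{ij}\sim{\rm Bin}(b_i,4^{-j})$ count the calls of worker $i$ with $z_j=1$, and put $Y_j=\max_iX_{ij}$. During the round, a worker sees no new answers except its own. By Lemma D.1(2), the progress in block $j$ therefore grows by at most $Y_j$.

**Lemma D.3** (Value of One Round). *Every round of class $\bullet$ and length $t$ satisfies*
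$$\sum_{j\in\Gamma}c_j\,\mathbb EY_j\le40\,t.$$

*Proof.* We may assume $N=\sum_ib_i\ge1$. We use $\sum_{r\ge0}2^{-r/2}<4$ repeatedly.

*Scales with $c_j>t$.* By Lemma A.1(3), $C_\bullet(N)\le t<c_j$. Thus $N<4^j$ and $N4^{-j}c_j\le C_\bullet(N)\le t$. Also, $\mathbb EY_j\le N4^{-j}$. We apply this bound to the smallest such $j$ and use the second inequality in (8) for the others. These scales contribute at most $4t$.

*Scales with $c_j\le t$.* Suppose there are any, and let $k$ be the largest. For synchronous and $m$-synchronous methods, $Y_j\le1$. By (8), these scales then contribute at most $4c_k\le4t$.

For a general barrier method, put $\rho=t/c_k\ge1$. A worker with $\tau_i\ge c_k$ makes at most $\rho$ calls. Call the remaining workers *fast*, and let $m$ be their number. If $m\ge1$, then
$$\tau_m<c_k\le\max\{\tau_m,4^k/v_m\},$$
which forces $v_m\le4^k/c_k$. The fast workers thus make at most $\rho4^k$ calls in total.

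We have
$$\mathbb Ee^{X_{ij}}-1\le e^{2b_i4^{-j}}-1\le2b_i4^{-j}e^{2b_i4^{-j}},\qquad b_i\le t/\tau_1.$$
Since $e^{\max_iX_{ij}}\le1+\sum_i(e^{X_{ij}}-1)$, Jensen's inequality gives, for $j\le k$,
$$\mathbb E\max_{i\text{ fast}}X_{ij}\le\frac{2t4^{-j}}{\tau_1}+\log\big(1+2\rho4^{k-j}\big)\le\frac{2t4^{-j}}{\tau_1}+2\rho+2(k-j).$$
Including the other workers,
$$\mathbb EY_j\le\frac{2t4^{-j}}{\tau_1}+\rho\big(3+2(k-j)\big).$$

Multiply by $c_j$ and sum over $j\in\Gamma$ with $j\le k$. Since $4^{-j}c_j\le C(1)=\tau_1$, the second inequality in (8) bounds the sum of the first terms by $8t$. The first inequality in (8) bounds the sum of the second terms by $t\sum_{r\ge0}2^{-r/2}(3+2r)<27t$. Together with the scales $c_j>t$, the total is at most $39t$. ∎

Now let $A_\Gamma=\sum_{j\in\Gamma}a_j$ and choose $w_j=a_j/A_\Gamma$. Suppose that a method succeeds by the deadline $t$. It has at most $t/\tau_1$ nonempty rounds. Summing Lemma D.3 over them with the tower property gives $\sum_{j\in\Gamma}c_j\mathbb EP_j\le40t$. By (7) and Markov's inequality,
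$$\frac34\le\sum_{j\in\Gamma}\frac{w_j\,\mathbb EP_j}{d_j}\le\frac2{\kappa'A_\Gamma}\sum_{j\in\Gamma}c_j\,\mathbb EP_j\le\frac{80\,t}{\kappa'A_\Gamma}.$$
Lemma D.2 then gives $t\ge\frac{\kappa'}{640}\sum_{j\in I}a_j$. This proves Theorem 2.2. ∎

## E Proof of Theorem 4.1 and Proposition 5.1

Let $A=\max_{j\le J}2^{-j}C(4^j)$ and $R=A+C(S)/\kappa$. By Theorem 2.3, $T_{\rm async}=\Theta(\kappa R)$.

**Barrier and synchronous methods.** The lower bound $\Omega(\log n)$ on both ratios follows from (4) and $T_{\rm bar}\le T_{\rm sync}$. For the upper bound, Lemma A.1(5) gives $C_{\rm sync}(S)\le H\,C(S)$. It remains to show that
$$\sum_{j\le J}2^{-j}C_{\rm sync}(4^j)=O(A\log n).$$

Put $v(y)=\int_0^y dx/\tau_{\lceil x\rceil}$ for $y\in[0,n]$. For $0\le j\le J$, the index $m$ attaining $C(4^j)$ has $\tau_m\le2^jA$ and $v_m\ge2^j/A$. We can therefore define $\mu_{-1}<\mu_0<\dots<\mu_J$ by $v(\mu_j)=2^j/A$. For $j\ge0$, we have $\tau_{\lceil\mu_j\rceil}\le2^jA$.

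Let $h_j=\int_{\mu_{j-1}}^{\mu_j}dx/\lceil x\rceil$, so that $\sum_jh_j\le H$. Let $m_j$ maximize $m/\tau_m$ over $m\le\lceil\mu_j\rceil$. Then
$$\frac{2^{j-1}}A=\int_{\mu_{j-1}}^{\mu_j}\frac{dx}{\tau_{\lceil x\rceil}}\le h_j\,\frac{m_j}{\tau_{m_j}}.$$
Consider
$$2^{-j}C_{m_j}(4^j)=\max\big\{2^{-j}\tau_{m_j},\ 2^j\tau_{m_j}/m_j\big\}.$$
The second entry is at most $2Ah_j$. The first is at most $A$, and it exceeds the second only if $4^j<m_j\le n$. The sum over $j$ is thus at most $2AH+A(1+\log_4n)$.

**Fixed $m$: upper bound.** By (2) and Lemma A.1(5), it suffices to bound $C(HB)/R$. Rounding $b$ up to a power of $4$ gives $C(b)\le2A\sqrt b$ for $1\le b\le S$. Hence
$$\frac B{v_n}\le\frac BS\,C(S)=\frac{C(S)}{\sqrt S}+\frac{C(S)}\kappa\le2R.$$

If $HB\le S$, then $C(HB)\le2R\sqrt{HB}$. Otherwise, $C(HB)\le\frac{HB}S\,C(S)\le2RH$. In both cases, Lemma A.1(4) also gives
$$C(HB)\le4R\max\{H,n/B\}.\tag{9}$$
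Finally,
$$\min\{\sqrt{HB},\,n/B\}\le(HB)^{1/3}(n/B)^{1/3}=(nH)^{1/3}.$$
Therefore $C(HB)\le4R\max\{H,(nH)^{1/3}\}=O\big(R\,(n\log n)^{1/3}\big)$.

**Fixed $m$: lower bound.** The ratio is always at least $1$, so we may assume that $n$ is large. Take
$$\theta=\big\lceil(n^2/\log n)^{1/3}\big\rceil,\qquad\tau_i=\min\{i,\theta\},\qquad S=\theta^2,\qquad\kappa=\theta.$$
Then $B=2\theta$, and $C_m(\theta)=\theta$ for every $m$. Hence $T_{\rm fixed}=\Omega(\kappa\theta)$.

For $1\le b\le\theta\log n$, use $m=\lceil\sqrt b\rceil\le\theta$, for which $v_m\ge\log(1+\sqrt b)$. Since $y/\log(1+y)$ is increasing,
$$\frac{C(b)}{\sqrt b}\le\max\Big\{2,\frac{\sqrt b}{\log(1+\sqrt b)}\Big\}=O\big(\sqrt{\theta/\log n}\big).$$
For $\theta\log n<b\le4\theta^2$, use $m=n$, for which $v_n\ge n/\theta$. Then
$$\frac{C(b)}{\sqrt b}\le\max\Big\{\frac\theta{\sqrt b},\frac{2\theta^2}n\Big\}=O\big(\sqrt{\theta/\log n}\big).$$
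Thus $A=O(\sqrt{\theta/\log n})$, and $C(S)\le2A\sqrt S=2\kappa A$. Consequently,
$$\frac{T_{\rm fixed}}{T_{\rm async}}=\Omega\big(\sqrt{\theta\log n}\big)=\Omega\big((n\log n)^{1/3}\big).\qquad∎$$

**Proof of Proposition 5.1.** Let $n\le\sqrt S\le2^J$. By Lemma A.1(4),
$$\sum_{j\le J}2^{-j}C(4^j)\le\frac{4(n+2^J)}{v_n}\le8\cdot2^{-J}C(4^J)\le8A,$$
which proves the first claim. Since $B\ge n$, the second follows from (2), (9) and Lemma A.1(5). ∎
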